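\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\real}{\mathbb R}

\title{A Short Proof of the Topological Bound on the Entropy of a Planar Morse Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simpler proof of a theorem of Baronov and Baillieul is presented. The theorem concerns a Morse function on a compact planar domain that is constant on the boundary. It bounds the entropy of the function, defined as a limit over uniform subdivisions of the range, in terms of the areas and height ranges of the cells cut out by the critical level sets. The proof rests on one application of Jensen's inequality to an arbitrary finite partition of the domain. One choice of partition gives the bound, with an explicit error term. A second choice shows that the limit exists, which the original argument takes for granted. The topological fact that is needed is proved directly, and the limit is also shown to be finite.
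\end{abstract}

\section{Introduction}

A mobile sensor that traces the isolines of an unknown field divides its search domain into cells, and the entropy of this division measures the detail that has been acquired. Baronov and Baillieul \cite{BB} based a theory of robotic reconnaissance on this observation. They cut the range of a planar Morse field with constant boundary value into $m$ equal intervals, compute the entropy of the connected components of the preimages, and subtract $\log_2 m$. Their main result \cite[Theorem 3]{BB} bounds the limit of this quantity by means of the {\em topology induced partition}, whose cells lie between the critical level sets.

The only earlier proof known to us is the one in \cite{BB}. It sorts the components into those confined to one cell and those that straddle several, and it states a separate $\epsilon$-estimate for each class. We keep the idea behind the first estimate, namely that a set cut into $N$ pieces carries at most $\log_2N$ bits. The simplification is to count the components that {\em meet} a set instead of those it {\em contains}. The bound then requires neither the two classes nor their estimates. Since the count is valid for any set, it also compares two subdivisions of the range with each other, and this proves convergence.

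The tools are classical. Bounding the entropy of one partition by counting its intersections with another is routine in ergodic theory \cite{Walters}, and the comparison of two scales follows the pattern of Fekete's subadditivity lemma. For a real random variable, where connected components play no role, the corresponding limit was studied by R\'enyi \cite{Renyi}. The product structure of the cells belongs to the theory of Reeb graphs \cite{Reeb,Saeki}, and we derive it by the usual gradient flow argument \cite[\S3]{Milnor}. None of these results is assumed. Beyond basic analysis, we use only the Morse lemma, which is stated below.

Section \ref{sec:topology} describes the cells. Section \ref{sec:information} proves the theorem and then the supplementary fact that the limit is finite. Section \ref{sec:conclusion} concludes. The recurring notation is as follows.

\begin{itemize}
\item Topology
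\begin{itemize}
\item $C$---The union of the critical level sets and the boundary of the domain $X$.
\item $\mathcal M=\{M_1,\dots,M_n\}$---The topology induced partition.
\item $\delta(A)$---The height range $\sup_A f-\inf_A f$ of a set $A$.
\item $\nu(A)$---The number of cells of $\mathcal M$ that meet $A$.
\end{itemize}
\item Information
\begin{itemize}
\item $\mathcal V_m$---The domain partition given by $m$ equal range intervals.
\item $h_m$---The normalized entropy $H(f,\mathcal V_m)-\log_2m$.
\end{itemize}
\end{itemize}

\section{Topology of the field}
\label{sec:topology}

Let $X\subset\real^2$ be a compact domain, by which we mean a nonempty compact connected set that is the closure of its interior. Let $f$ be a smooth real function on a neighborhood of $X$. We make the two assumptions of \cite{BB}.

\begin{assumption}
\label{as:morse}
Every critical point of $f$ in $X$ is non-degenerate.
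\end{assumption}

\begin{assumption}
\label{as:boundary}
The function $f$ is constant on $\partial X$.
\end{assumption}

We rescale $f$ so that $f(X)=[0,1]$ and the area measure $\mu$ so that $\mu(X)=1$. Preimages under $f$ are taken in $X$.

Near a regular point, a smooth function on $\real^d$ can be taken as one of the coordinates. Near a non-degenerate critical point, it equals $c\pm u_1^2\pm\dots\pm u_d^2$ in suitable smooth coordinates; this is the Morse lemma \cite[Lemma 2.2]{Milnor}. In particular, $f$ has finitely many critical points in $X$, and all its level sets have measure zero.

\subsection{The topology induced partition}

\begin{definition}
A {\em contour} is a connected component of a level set $f^{-1}(c)$. It is a {\em critical level set} if it contains a critical point. Let $C$ be the union of $\partial X$ and the critical level sets. The {\em topology induced partition} $\mathcal M$ consists of the connected components of $X\setminus C$.
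\end{definition}

The set $X\setminus C$ is open in the plane. The set of values $Z=f(C)$ is finite, so $\mu(C)=0$.

\begin{remark}
In \cite{BB} the boundary is not deleted from the cells, but this makes no difference. At a regular point of $\partial X$, the level curve divides a small coordinate square into two open halves that miss $\partial X$. Exactly one half lies in $X$, because $X$ is the closure of its interior. So $X$ is locally a half-square bounded by the level curve, and deleting $\partial X$ preserves the connectedness, area and height range of each cell. The same picture shows that a non-critical contour meets $\partial X$ in a relatively open and closed subset. Hence $X\setminus C$ is a union of contours.
\end{remark}

\subsection{Properties of the cells}

\begin{lemma}
\label{lem:cells}
For every $M\in\mathcal M$ and every interval $I$, the set $M\cap f^{-1}(I)$ is connected or empty. Moreover, $\mathcal M$ is finite.
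\end{lemma}

\begin{IEEEproof}
Let $\phi_t$ be the local flow of $\nabla f/\|\nabla f\|^2$ on $X\setminus C$, so that $f(\phi_t(\mathbf r))=f(\mathbf r)+t$. A contour $\xi\subset X\setminus C$ is a compact smooth curve, so the times $t$ for which $\phi_t$ is defined on all of $\xi$ form an open interval $J\ni0$. The tube
\[
T(\xi)=\{\phi_t(\mathbf r):\mathbf r\in\xi,\ t\in J\}
\]
is connected, and it is open because the flow is transverse to $\xi$. Each slice $\phi_t(\xi)$ is therefore open in its level set. Being compact and connected, the slice is itself a contour, and its tube is again $T(\xi)$. Thus two tubes that meet share a contour and coincide. The tubes partition $X\setminus C$ into open connected sets, so they are the cells of $\mathcal M$. The first claim follows, since $T(\xi)\cap f^{-1}(I)$ is a continuous image of $\xi\times J'$ for a possibly empty interval $J'\subset J$.

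By the local forms of $f$, each point of $X$ has a neighborhood that falls into at most four connected pieces when the points with $f\in Z$ are removed. Each piece misses $C\supset\partial X$, and so meets at most one cell. Finitely many such neighborhoods cover $X$, and every cell, having positive area, meets one of their pieces.
\end{IEEEproof}

\section{Topology and information}
\label{sec:information}

\subsection{Bounding the entropy of a field}

Partitions of $X$ are measurable and are taken modulo null sets, with null cells discarded. The entropy of a finite partition $\alpha$ is $H(\alpha)=-\sum_{A\in\alpha}\mu(A)\log_2\mu(A)$.

Let $\mathcal V_m$ consist of the connected components of the sets $f^{-1}(I_j)$, where $I_j=[\frac{j-1}m,\frac jm]$ and $1\le j\le m$. Distinct components overlap only in null sets. By Lemma \ref{lem:cells}, each nonempty $M_i\cap f^{-1}(I_j)$ lies in a single component, so $\mathcal V_m$ is a finite partition. As in \cite{BB}, we write $H(f,\mathcal V_m)$ for its entropy. With our normalization of $f$ and $\mu$, the theorem of Baronov and Baillieul reads as follows.

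\begin{theorem}
\label{thm:main}
Let $f$ satisfy Assumptions \ref{as:morse} and \ref{as:boundary}, let $\mathcal M=\{M_1,\dots,M_n\}$ be its topology induced partition, and put $\delta_i=\delta(M_i)$. Then $h_m=H(f,\mathcal V_m)-\log_2m$ has a limit, and
\begin{equation}
\label{eq:main}
\lim_{m\to\infty}h_m\le H(\mathcal M)+\sum_{i=1}^n\mu(M_i)\log_2\delta_i .
\end{equation}
\end{theorem}

The proof produces a limit in $[-\infty,\infty)$. The value $-\infty$ is excluded in Proposition \ref{prop:finite}.

\begin{IEEEproof}
Let $\alpha$ be any finite partition of $X$, and let $A\in\alpha$. The set $f(A)$ meets at most $m\delta(A)+2$ of the intervals $I_j$. By Lemma \ref{lem:cells}, $A\setminus C$ is therefore covered by at most $N(A)=\nu(A)(m\delta(A)+2)$ cells $V\in\mathcal V_m$, and so $\sum_V\mu(A\cap V)/\mu(V)\le N(A)$. Jensen's inequality with weights $\mu(A\cap V)/\mu(A)$ gives
\[
H(f,\mathcal V_m)=\sum_{A\in\alpha}\sum_{V\in\mathcal V_m}\mu(A\cap V)\log_2\frac1{\mu(V)}
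\le\sum_{A\in\alpha}\mu(A)\log_2\frac{N(A)}{\mu(A)},
\]
that is,
\begin{equation}
\label{eq:key}
h_m\le H(\alpha)+\sum_{A\in\alpha}\mu(A)\log_2\left[\nu(A)\left(\delta(A)+\frac2m\right)\right].
\end{equation}

{\em The bound.} Take $\alpha=\mathcal M$. Since $\nu(M_i)=1$, we obtain for every $m\ge1$
\begin{equation}
\label{eq:finiteM}
h_m\le H(\mathcal M)+\sum_{i=1}^n\mu(M_i)\log_2\left(\delta_i+\frac2m\right),
\end{equation}
and the right side tends to that of \eqref{eq:main}.

{\em The limit.} Take $\alpha=\mathcal V_k$, so that $\delta(A)\le1/k$. A cell $A$ that misses $C$ has $\nu(A)=1$, because it is connected. Any other cell has $\nu(A)\le n$ and lies in $E_k=\{\mathbf r\in X:\operatorname{dist}(f(\mathbf r),Z)\le1/k\}$. Hence
\[
h_m\le h_k+\log_2\left(1+\frac{2k}m\right)+\mu(E_k)\log_2n .
\]
The sets $E_k$ decrease to the null set $f^{-1}(Z)$. Letting $m\to\infty$ and then $k\to\infty$ gives $\limsup_m h_m\le\liminf_k h_k$.
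\end{IEEEproof}

\begin{remark}
The argument in \cite{BB} bounds only $\limsup h_m$, so its counterpart here ends at \eqref{eq:finiteM}. Its estimate for the confined components relies on the content of Lemma \ref{lem:cells}. Its other estimate, which says that the straddling components contribute vanishing entropy, is stated there without derivation and is not needed here.
\end{remark}

\begin{remark}
The bound is attained by $f(\mathbf r)=1-\|\mathbf r\|^2$ on the unit disk. Here the preimage of a subinterval of $[0,1]$ is connected and has measure equal to its length, so both sides of \eqref{eq:main} vanish. The example also shows that the intervals must be kept equal. For even $m$, give half of them length $1/(2m)$ and the rest length $3/(2m)$. The entropy minus $\log_2m$ is then $1-\frac34\log_23\ne0$. The independence of the subdivision claimed in \cite[Remark 4]{BB}, which is not part of the theorem, therefore fails.
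\end{remark}

\subsection{Finiteness of the entropy}

The next statement appears without proof in \cite[Remark 2]{BB}. We obtain it from the standard lower bound for entropy by the collision probability.

\begin{proposition}
\label{prop:finite}
Under Assumptions \ref{as:morse} and \ref{as:boundary}, the limit in \eqref{eq:main} is finite.
\end{proposition}

\begin{IEEEproof}
Put $F(\mathbf r,\mathbf s)=f(\mathbf r)-f(\mathbf s)$ on $X\times X$. Since $|F|\le1/m$ on $V\times V$ for each $V\in\mathcal V_m$, Jensen's inequality gives
\[
H(f,\mathcal V_m)\ge-\log_2\sum_{V\in\mathcal V_m}\mu(V)^2\ge-\log_2\,(\mu\times\mu)\{|F|\le1/m\}.
\]
It suffices to show that the last measure is $O(1/m)$. The critical points of $F$ are pairs of critical points of $f$, and they are non-degenerate. We can thus cover $X\times X$ by finitely many bounded charts, with bounded Jacobians, in each of which $F$ is either a coordinate or $c\pm u_1^2\pm u_2^2\pm u_3^2\pm u_4^2$. In the first case, $\{|F|\le1/m\}$ lies in a slab of width $2/m$. In the second, two of the squares have the same sign. When the other two variables are fixed, the set lies in a disk or annulus of area at most $2\pi/m$. Fubini's theorem completes the proof.
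\end{IEEEproof}

\section{Conclusions and Open Problems}
\label{sec:conclusion}

For a Morse field on a compact planar domain with constant boundary value, both the existence of the entropy and its topological bound follow from the single inequality \eqref{eq:key}. The domain need not be simply connected, and a critical level set may contain several saddles.

Inequality \eqref{eq:finiteM} shows that, for a fixed field, $h_m$ exceeds the bound by at most $O(1/m)$. We have not determined how fast $h_m$ approaches its own limit. Such a rate would indicate the sensor resolution needed to estimate the entropy to a given accuracy.

\end{document}
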